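\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Signature of Multi-Dimensional Scaling\\ Controls Euclidean Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-dimensional scaling (MDS) attaches to a finite metric space a symmetric matrix with $p$ positive and $q$ negative eigenvalues, and the space is Euclidean exactly when $q=0$. For a bi-invariant metric on a finite group these numbers can be computed from the character table. We ask what they say about the geometry when $q>0$.

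We prove that they bound the Euclidean distortion, with no dependence on the number of points or on the sizes of the eigenvalues. A bi-invariant metric on any finite group embeds in Euclidean space with distortion $O(q^{5/2}\log 2q)$, and an arbitrary finite metric space embeds with distortion $O(p\sqrt{\log 2p})$. Polynomial growth is necessary in both bounds. By contrast, the number of irreducible representations in the spectrum gives no bound: every finite metric space embeds almost isometrically in a finite group whose bi-invariant metric has one positive and one negative frequency.
\end{abstract}

\section{Introduction}

Classical MDS rests on a theorem of Schoenberg \cite{Sch35} and of Young and Householder \cite{YH38}: a finite metric space embeds isometrically in Euclidean space if and only if its MDS matrix has no negative eigenvalue. Many useful metrics fail this test. They can still be represented in a pseudo-Euclidean space, whose signature $(p,q)$ counts the positive and negative eigenvalues \cite{Gow85,PPD01}.

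Our starting point is the work of Blumstein and Kvinge \cite{BK18}. They diagonalize MDS for bi-invariant metrics on finite groups, and find that Hamming distance involves only two or three irreducible representations, or frequencies. They suggest reading the signature as an indication of how close the metric is to being Euclidean. This raises two questions. Does the signature really constrain the geometry? Does a small number of frequencies do so? We measure closeness by the Euclidean distortion, which is $O(\log n)$ for every space of $n$ points \cite{Bou85}.

Earlier work on indefinite MDS concerns the least-squares error made by discarding negative eigenvalues \cite{TP14,SVRG21}, the possible signatures of metric spaces \cite{KMS25}, and the pseudo-Euclidean dimension needed to approximate all metrics \cite{MBV26}. Representations have been used to compute the distortion of particular groups \cite{ANV07}. The closest result is Zolotov's embedding theorem \cite{Zol19}, which by \cite{LOZ19} covers spaces with a bounded number of separated directions at each point. One can extract from it some bound in terms of $p$, although that connection is not made there. Its constants are not explicit and compound through an induction. It needs a doubling space, so it gives nothing in terms of $q$, and we know of no earlier bound in terms of $q$.

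We answer the first question positively and the second negatively. Our results are:
\begin{itemize}
\item A bi-invariant metric on a finite group has Euclidean distortion $O(q^{5/2}\log 2q)$ (Theorem \ref{thm-q}).
\item Every finite metric space has Euclidean distortion $O(p\sqrt{\log 2p})$ (Theorem \ref{thm-p}).
\item Bi-invariant metrics with only two frequencies contain all finite metric spaces almost isometrically (Theorem \ref{thm-two}).
\end{itemize}

Section \ref{sect-mds} fixes notation. The three theorems are proved, independently of one another, in Sections \ref{sect-q}, \ref{sect-p} and \ref{sect-two}. Section \ref{sect-examples} gives lower bounds and shows that the MDS output itself does not achieve our estimates. Section \ref{sect-conclusion} lists what remains open.

\section{Multidimensional Scaling}
\label{sect-mds}

Let $(X,d)$ be a finite metric space with at least two points. Its MDS matrix $\M$ is obtained by doubly centering $(-\frac12d(x,y)^2)_{x,y}$. The numbers of positive and negative eigenvalues of $\M$, with multiplicity, are $p$ and $q$. The \emph{Euclidean distortion} $c_2(X,d)$ is the least $D$ for which some map $\Phi$ into a Hilbert space satisfies
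\[
d(x,y)\le|\Phi(x)-\Phi(y)|\le D\,d(x,y)\qquad(x,y\in X).
\]
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

Identify each point with its indicator vector in $\R^X$, and let $V$ be the space of vectors with coordinate sum zero. On $V$, the matrix $\M$ defines the forms
\[
B(u,v)=-\tfrac12\sum_{x,y}u(x)v(y)d(x,y)^2,\qquad Q(u)=B(u,u).
\]
Thus $Q(y-x)=d(x,y)^2$. The triangle inequality says that
\[
B(y-x,z-x)=\tfrac12\big(d(x,y)^2+d(x,z)^2-d(y,z)^2\big)
\]
has absolute value at most $d(x,y)d(x,z)$. Put $\|u\|_x=\sum_z|u(z)|d(x,z)$. Every $u\in V$ equals $\sum_zu(z)(z-x)$, so
\begin{equation}\label{eq-basic}
|B(u,v)|\le\|u\|_x\|v\|_x\qquad(u,v\in V,\ x\in X).
\end{equation}

We use three standard facts about a real normed space $E$ of dimension at most $k$ \cite{AK06}.
\begin{itemize}
\item (John) There is a linear $\lambda:E\to\R^k$ with $\|u\|\le|\lambda u|\le\sqrt k\,\|u\|$.
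\item (Kadec--Snobar) In any normed space containing $E$ there is a projection onto $E$ of norm at most $\sqrt k$.
\item (Volume bound) A $\delta$-separated subset of the unit ball of $E$ has at most $(1+2/\delta)^k$ points.
\end{itemize}

\section{MDS on groups with few negative eigenvalues}
\label{sect-q}

Let $d$ be a bi-invariant metric on a finite group $G$ with identity $e$, and put $\ell(g)=d(e,g)$. We regard $\R^G$ as the group algebra. The form $B$ is invariant under left and right multiplication by elements of $G$. With $\|u\|_1=\sum_g|u(g)|$ we have
\begin{equation}\label{eq-product}
\|uv\|_e\le\|u\|_e\|v\|_1+\|u\|_1\|v\|_e.
\end{equation}

\subsection{Representations and Characters}

By \cite[Theorem III.1]{BK18}, $\M$ acts as a scalar on the component of $\mathbb C^G$ belonging to a nontrivial irreducible unitary representation $\rho$. This component has dimension $d_\rho^2$, where $d_\rho=\dim\rho$. The scalar has the same sign as the coefficient of $\chi_\rho$ in the character expansion of $-\frac12\ell^2$. We call $\rho$ a \emph{positive} or \emph{negative frequency} according to this sign.

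The set $\Neg$ of negative frequencies is closed under complex conjugation, and $q=\sum_{\rho\in\Neg}d_\rho^2$. The form $Q$ is nonnegative on the two-sided ideal
\[
I=\{u\in V:\rho(u)=0\text{ for all }\rho\in\Neg\}.
\]
Hence $|u|=\sqrt{Q(u)}$ is a Hilbertian seminorm on $I$. For $u\in I$, $v\in\R^G$ and $x\in G$, invariance and \eqref{eq-basic} give
\begin{equation}\label{eq-I}
|xu|=|u|,\qquad|uv|\le|u|\,\|v\|_1,\qquad|u|\le\|u\|_e.
\end{equation}

\begin{theorem}\label{thm-q}
Let $d$ be a bi-invariant metric on a finite group $G$ whose MDS matrix has $q\ge1$ negative eigenvalues. Then
\[
c_2(G,d)\lesssim q^{5/2}\log(2q).
\]
\end{theorem}

The proof assigns a wavelength to each negative frequency. At a given scale we remove the short wavelengths with a filter. We then restrict to sets on which the remaining negative frequencies are nearly constant, and map these sets into $I$. The delicate point is that the filters must not greatly expand distances at smaller scales (Lemma \ref{lem-smooth}).

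Annihilating the negative spectrum by a convolution is familiar from the theory of functions with finitely many negative squares \cite{Sas94}. Lemma \ref{lem-slow} is a form of Bernstein's inequality, and the final gluing follows the method of \cite{DG03}.

\subsection{Filtering Out Short Wavelengths}

Throughout this subsection $g\in G$ and $w=g-e$.

\begin{lemma}\label{lem-perturb}
Let $\nu\in\R^G$ be supported on $\{\ell\le R\}$, with coordinate sum $1$ and $\|\nu\|_1\le3$.
\begin{itemize}
\item[i.] If $z\in V$ and $a=\|z\|_e+R\|z\|_1$, then
\[
|Q((w+z)\nu)-Q(w\nu)|\le36\,a\,\ell(g)+9a^2.
\]
\item[ii.] If $\ell(g)\ge100R$, then $Q(w\nu)\ge\ell(g)^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq-product}, $\|z\nu\|_e\le3a$, so $|Q(z\nu)|\le9a^2$. For $h$ in the support of $\nu$ we have $\|z\nu\|_h\le6a$ and $\|wh\|_h=\ell(g)$. Applying \eqref{eq-basic} at each such $h$ gives $|B(w\nu,z\nu)|\le18a\,\ell(g)$. This proves (i).

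For $h,h'$ in the support of $\nu$,
\[
B(wh,wh')=\tfrac12d(gh,h')^2+\tfrac12d(h,gh')^2-d(h,h')^2.
\]
The first two distances are within $2R$ of $\ell(g)$, and the third is at most $2R$. Summing with weights $\nu(h)\nu(h')$ gives $|Q(w\nu)-\ell(g)^2|\le9(4R\,\ell(g)+8R^2)$, which implies (ii).
\end{proof}

The \emph{wavelength} $r(\rho)$ of $\rho\in\Neg$ is the largest number of the form $2^j$, $j\in\mathbb Z$, such that
\[
\|\rho(x)-1\|_{\mathrm{op}}\le\ell(x)/r(\rho)\qquad(x\in G).
\]
It exists because $\rho$ is nontrivial. Put $n_\rho=\lceil2d_\rho\log(3q)\rceil$.

\begin{lemma}\label{lem-filter}
For each $\rho\in\Neg$ there is a central $\mu_\rho\in\R^G$ with coordinate sum $1$, supported on $\{\ell\le2\pi n_\rho r(\rho)\}$, such that $\rho(\mu_\rho)=0$ and $\|\mu_\rho\|_1\le1+1/q$.
\end{lemma}

\begin{proof}
By maximality of $r(\rho)$, some $\rho(x)$ has an eigenvalue $\ee^{\ii\theta}$ with $\ell(x)/(2r(\rho))<|\theta|\le\pi$. Choose an integer $j\ge1$ with $\pi/2\le j|\theta|\le\pi$, and let $y=x^j$. Then $\ell(y)\le2\pi r(\rho)$ and $\operatorname{Re}\chi_\rho(y)\le d_\rho-1$. The central probability measure
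\[
z=\frac12e+\frac1{4|G|}\sum_{h\in G}h(y+y^{-1})h^{-1}
\]
acts in $\rho$ as a scalar $\alpha\in[0,1-1/(2d_\rho)]$. With $n=n_\rho$ we have $\alpha^n\le1/(3q)$. Take $\mu_\rho=(z^n-\alpha^ne)/(1-\alpha^n)$.
\end{proof}

Let $r_1<\dots<r_k$ be the distinct wavelengths. Put $\nu_0=e$, $R_0=0$, and for $1\le i\le k$,
\[
\nu_i=\prod_{r(\rho)\le r_i}\mu_\rho,\qquad
R_i=\sum_{r(\rho)\le r_i}2\pi n_\rho r(\rho).
\]
Each $\nu_i$ is central. Since $|\Neg|\le q$, it satisfies the hypothesis of Lemma \ref{lem-perturb} with $R=R_i$. Let $\Lambda_i=R_i/r_i\ge1$. The $r_i$ are distinct powers of two, so
\begin{equation}\label{eq-Lambda}
\Lambda:=\sum_{i=1}^k\Lambda_i\le4\pi\sum_{\rho\in\Neg}n_\rho\lesssim q\log(2q).
\end{equation}

The next lemma says that long wavelengths cannot distinguish a short step from a small combination of long steps.

\begin{lemma}\label{lem-slow}
For $1\le i\le k$ there is $m_i=m_i(g)\in V$ such that $\rho(m_i)=\rho(w)$ whenever $r(\rho)\ge r_i$, and
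\[
\|m_i\|_e\lesssim\ell(g),\qquad\|m_i\|_1\lesssim\min\{1,\ell(g)/r_i\}.
\]
\end{lemma}

\begin{proof}
If $g=e$ or $\ell(g)\ge r_i$, take $m_i=w$. Otherwise let $N=\lfloor r_i/\ell(g)\rfloor$. Fix a smooth, real, even function $\beta$ that is supported in $(-\pi,\pi)$ and equals $1$ on $[-\pi/2,\pi/2]$. On $[-\pi,\pi]$ expand
\[
F(t):=\beta(t)(\ee^{\ii t/N}-1)=\sum_{n\in\mathbb Z}c_n\ee^{\ii nt}.
\]
The $c_n$ are real because $F(-t)=\overline{F(t)}$. Since $F$ and its first three derivatives are $O(1/N)$, we have $|c_n|\lesssim N^{-1}(1+|n|)^{-3}$.

Put $m_i=\sum_nc_ng^{nN}$. Its coordinate sum is $F(0)=0$. The norm bounds follow from $\ell(g^{nN})\le|n|N\ell(g)$ and $1/N\le2\ell(g)/r_i$. If $r(\rho)\ge r_i$, every eigenvalue of $\rho(g)$ has the form $\ee^{\ii\theta}$ with $|\theta|\le\pi/(2N)$. On its eigenspace $\rho(m_i)$ acts as $F(N\theta)=\ee^{\ii\theta}-1$.
\end{proof}

Every negative frequency annihilates one of the two factors of
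\[
v_i=v_i(g):=(w-m_i)\nu_{i-1},
\]
so $v_i\in I$. Using these vectors we show that the errors of successive filters add instead of multiplying.

\begin{lemma}\label{lem-smooth}
We have $Q(w\nu_i)\lesssim\Lambda^2\ell(g)^2$ for $0\le i\le k$, and $|v_i|\lesssim\Lambda\ell(g)$ for $1\le i\le k$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem-perturb}(i) with $z=-m_i$ and $R=R_i$, to both $\nu_{i-1}$ and $\nu_i$. Here $a\lesssim\Lambda_i\ell(g)$, so for an absolute constant $C$,
\begin{align*}
|v_i|^2&\le Q(w\nu_{i-1})+C\Lambda_i^2\ell(g)^2,\\
Q(w\nu_i)&\le|(w-m_i)\nu_i|^2+C\Lambda_i^2\ell(g)^2.
\end{align*}
By \eqref{eq-I}, $|(w-m_i)\nu_i|^2\le\kappa_i|v_i|^2$, where $\kappa_i=\prod_{r(\rho)=r_i}(1+1/q)^2$. Therefore
\[
Q(w\nu_i)\le\kappa_i\big(Q(w\nu_{i-1})+2C\Lambda_i^2\ell(g)^2\big).
\]
Now $Q(w\nu_0)=\ell(g)^2$, $\prod_i\kappa_i\le9$ and $\sum_i\Lambda_i^2\le\Lambda^2$. Both claims follow.
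\end{proof}

\subsection{Localizing the Long Wavelengths}

Fix $1\le i\le k$ and write $r=r_i$, $\nu=\nu_{i-1}$. The two-sided ideal
\[
J=\{u\in V:\rho(u)=0\text{ for }\rho\in\Neg\text{ with }r(\rho)\ge r\}
\]
satisfies $J\nu\subset I$. The representations in its definition are closed under conjugation, so $\dim_\R V/J\le q$.

By \eqref{eq-product}, the norm $\|u\|_*=\|u\|_1+\|u\|_e/r$ is submultiplicative. So is the quotient seminorm $[u]=\min_{j\in J}\|u-j\|_*$ on $V$. Put $\tau(x)=[x-e]$. Lemma \ref{lem-slow} gives $\tau(x)\lesssim\ell(x)/r$. We work on the set
\[
U=\{x\in G:\tau(x)\le\epsilon\},\qquad\epsilon=\eta/\sqrt q,
\]
where $0<\eta\le1/2$ is an absolute constant chosen below.

If $g=xy^{-1}$, then $x-y=(g-e)+(g-e)(y-e)$. For $x\in G$ and $y\in U$ it follows that
\begin{equation}\label{eq-tau}
\tfrac12\tau(xy^{-1})\le[x-y]\le\tfrac32\tau(xy^{-1})\lesssim d(x,y)/r.
\end{equation}

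\begin{lemma}\label{lem-local}
If $\eta$ is small enough, there is a map $S$ from $U$ to a Hilbert space such that for all $x,y\in U$,
\[
|S(x)-S(y)|\lesssim q^{3/2}\Lambda_i\,d(x,y),
\]
and $|S(x)-S(y)|\ge\eta\,d(x,y)$ whenever $d(x,y)\ge100R_{i-1}$.
\end{lemma}

\begin{proof}
Apply the Kadec--Snobar theorem to the annihilator of $J$ in the dual of $(V,\|\cdot\|_*)$, and take the adjoint. This gives a projection $\sigma:V\to V$ with kernel $J$ and $\|\sigma u\|_*\le\sqrt q\,[u]$. John's theorem gives a linear $\lambda:V\to\R^q$ with $[u]\le|\lambda u|\le\sqrt q\,[u]$.

For $x\in U$ let $s_x=\sigma(x-e)$. Then $\|s_x\|_*\le\eta$, and $e+s_x\equiv x$ modulo $J$. Consequently
\[
T(x):=\big(x^{-1}(e+s_x)-e\big)\nu\in I.
\]
Define $S(x)=\big(T(x),\,R_i\sqrt q\,\lambda(x-e)\big)$.

Fix $x,y\in U$. Write $g=xy^{-1}$, $w=g-e$ and $\ell=\ell(g)=d(x,y)$. By \eqref{eq-tau}, the second component of $S$ changes by
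\[
b:=R_i\sqrt q\,|\lambda(y-x)|\lesssim q\Lambda_i\ell.
\]
For the first component, centrality of $\nu$ gives
\begin{align}
x\big(T(y)-T(x)\big)&=(w+ws_y+s_y-s_x)\nu\notag\\
&=v_is_y+(w+z)\nu,\label{eq-split}
\end{align}
where $z=m_is_y+\sigma(y-x)$. The left side and $v_is_y$ lie in $I$, hence so does $(w+z)\nu$.

We estimate $a=\|z\|_e+R_{i-1}\|z\|_1$. By Lemma \ref{lem-slow},
\begin{align*}
\|m_is_y\|_e&\le r\|m_i\|_*\|s_y\|_*\lesssim\eta\ell,\\
\|m_is_y\|_1&\lesssim\eta\min\{1,\ell/r\}.
\end{align*}
Since $R_i\ge\max\{r,R_{i-1}\}$, the term $\sigma(y-x)$ contributes at most $R_i\|\sigma(y-x)\|_*\le b$. Thus, with constants independent of $\eta$,
\begin{equation}\label{eq-a}
a\lesssim\eta\ell+\eta R_{i-1}\min\{1,\ell/r\}+b.
\end{equation}
In particular $a\lesssim q\Lambda_i\ell$. Applying \eqref{eq-I} and Lemmas \ref{lem-perturb}(i) and \ref{lem-smooth} to \eqref{eq-split} yields
\[
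|T(y)-T(x)|\lesssim(\Lambda+q\Lambda_i)\ell.
\]
By \eqref{eq-Lambda}, $\Lambda\lesssim q^{3/2}$, which proves the upper bound.

Now let $\ell\ge100R_{i-1}$. If $b\ge\eta\ell$, the lower bound holds. Otherwise $a\lesssim\eta\ell$ by \eqref{eq-a}, and the two parts of Lemma \ref{lem-perturb} give
\[
|(w+z)\nu|^2\ge\big(\tfrac12-O(\eta)\big)\ell^2.
\]
Moreover
\[
|v_i|\le\|v_i\|_e\le3\|w-m_i\|_e+3R_{i-1}\|w-m_i\|_1\lesssim\ell,
\]
so $|v_is_y|\lesssim\eta\ell$. For a small absolute $\eta$, \eqref{eq-split} gives $|T(y)-T(x)|\ge\ell/2$.
\end{proof}

From now on $\eta$ is fixed. The translates of $U$ carry a slowly varying partition of unity.

\begin{lemma}\label{lem-cutoff}
There is $\psi:G\to[0,\infty)$, supported on $U$, with $\sum_c\psi(c)^2=1$ and
\[
\sum_{c\in G}\big(\psi(xc)-\psi(yc)\big)^2\lesssim q^3d(x,y)^2/r^2\qquad(x,y\in G).
\]
\end{lemma}

\begin{proof}
Let $U_t=\{\tau\le t\}$. By the volume bound in $V/J$, we can divide $U$ into at most $17^q$ classes, in each of which $[x-y]\le\epsilon/4$. By \eqref{eq-tau} each class lies in a right translate of $U_{\epsilon/2}$. Hence $|U_\epsilon|\le17^q|U_{\epsilon/2}|$.

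Divide $[\epsilon/2,\epsilon]$ into $q$ equal intervals. One of them, say $[t,t']$, satisfies $|U_{t'}|\le17|U_t|$. Let $\psi_0$ be $1$ where $\tau\le t$, $0$ where $\tau\ge t'$, and linear in $\tau$ in between.

The difference $\psi_0(xc)-\psi_0(yc)$ vanishes unless $xc$ or $yc$ lies in $U_{t'}$. This happens for at most $34|U_t|$ elements $c$. For these, \eqref{eq-tau} bounds its absolute value by
\[
(2q/\epsilon)[xc-yc]\lesssim q^{3/2}d(x,y)/r.
\]
Since $\sum_c\psi_0(c)^2\ge|U_t|$, normalizing $\psi_0$ proves the lemma.
\end{proof}

\subsection{Gluing}

\begin{proof}[Proof of Theorem \ref{thm-q}]
Keep $i$, $S$ and $\psi$ as above, extend $S$ by zero outside $U$, and put $A=100R_i$. The Gaussian kernel is positive definite \cite{Sch38}, so there is a map $\Gamma$ into a Hilbert space with $\langle\Gamma(u),\Gamma(v)\rangle=\exp(-|u-v|^2/A^2)$. Define
\[
\Phi_i(x)=A\big(\psi(xc)\,\Gamma(S(xc))\big)_{c\in G}.
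\]
With $\gamma_c=1-\exp(-|S(xc)-S(yc)|^2/A^2)$ we have
\begin{multline*}
|\Phi_i(x)-\Phi_i(y)|^2\\
=A^2\sum_c\Big((\psi(xc)-\psi(yc))^2+2\gamma_c\,\psi(xc)\psi(yc)\Big).
\end{multline*}
The term containing $\gamma_c$ vanishes unless $xc,yc\in U$, and $d(xc,yc)=d(x,y)$. Lemmas \ref{lem-local} and \ref{lem-cutoff} therefore show that $\Phi_i$ is $O(q^{3/2}\Lambda_i)$-Lipschitz.

Suppose $100R_{i-1}\le d(x,y)\le100R_i$, and let $\gamma=\eta^2d(x,y)^2/(2A^2)\le1$. Then $\gamma_c\ge\gamma$ whenever $xc,yc\in U$. So every summand is at least $\gamma(\psi(xc)^2+\psi(yc)^2)$, and
\[
|\Phi_i(x)-\Phi_i(y)|\ge\eta\,d(x,y).
\]

For the largest distances use $\Phi_{k+1}(x)=(x-e)\nu_k\in I$. It is $O(\Lambda)$-Lipschitz by Lemma \ref{lem-smooth}. By Lemma \ref{lem-perturb}(ii), it separates $x$ and $y$ by at least $d(x,y)/2$ when $d(x,y)\ge100R_k$.

The direct sum of $\Phi_1,\dots,\Phi_{k+1}$ thus separates every pair by at least $\eta\,d(x,y)$. Its Lipschitz constant is $O(q^{3/2}\Lambda)$, and \eqref{eq-Lambda} completes the proof.
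\end{proof}

\section{MDS with few positive eigenvalues}
\label{sect-p}

A bound in terms of $p$ needs no symmetry.

\begin{theorem}\label{thm-p}
Let $(X,d)$ be a finite metric space whose MDS matrix has $p$ positive eigenvalues. Then
\[
c_2(X,d)\lesssim p\sqrt{\log(2p)}.
\]
\end{theorem}

We pass from large scales to small ones, and introduce a local coordinate only when the earlier coordinates fail to separate a pair. The signature limits how often this can happen around any one point.

\subsection{Three Lemmas}

The first lemma is the trace argument behind the Welch bound \cite{Wel74}.

\begin{lemma}\label{lem-welch}
Suppose $v_1,\dots,v_m\in V$ satisfy $Q(v_i)=1$ and $\sum_{j<i}B(v_i,v_j)^2<1$ for every $i$. Then $m\le3p$.
\end{lemma}

\begin{proof}
The matrix $(B(v_i,v_j))$ has trace $m$, squared Frobenius norm at most $3m$, and at most $p$ positive eigenvalues. The Cauchy--Schwarz inequality gives $m\le\sqrt{3pm}$.
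\end{proof}

\begin{lemma}\label{lem-doubling}
Every ball in $X$ can be covered by $35^p$ balls of half the radius.
\end{lemma}

\begin{proof}
Consider the ball of radius $R$ about $x$. Choose a subspace $Z\subset V$ of codimension $p$ on which $Q\le0$, and give $V/Z$ the quotient of the norm $\|\cdot\|_x$. The vectors $y-x$, for $y$ in the ball, have norm at most $R$.

Let $y,z$ lie in the ball with $d(y,z)>R/2$. Suppose $y-z-u\in Z$ and $\|u\|_x=tR$. By \eqref{eq-basic},
\[
0\ge Q(y-z-u)\ge R^2\big(\tfrac14-4t-t^2\big),
\]
so $t>1/17$. By the volume bound, a maximal subset of the ball with mutual distances greater than $R/2$ has at most $35^p$ points.
\end{proof}

The third lemma lets us switch off a coordinate near the boundary of its domain.

\begin{lemma}\label{lem-W}
There is a map $W$ from $\R\times[0,\infty)$ to a Hilbert space with $|W(a,h)|=h$ such that $D=|W(a,h)-W(a',h')|^2$ satisfies
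\[
\tfrac18\min\{|a-a'|,h\}^2\le D\le2(a-a')^2+2(h-h')^2.
\]
\end{lemma}

\begin{proof}
Let $W(a,0)=0$. For $h>0$, let $W(a,h)$ be $h$ times the orthogonal projection onto the function $t\mapsto\ee^{(\ii a-h)t}$ in $L^2(0,\infty)$. Use the Hilbert--Schmidt norm. If $h+h'>0$, then
\[
D=(h-h')^2+2hh'\,\frac{(a-a')^2+(h-h')^2}{(a-a')^2+(h+h')^2}.
\]
The upper bound follows from $4hh'\le(h+h')^2$. If $|h-h'|\ge h/2$, the first term gives the lower bound. Otherwise $2hh'\ge h^2$ and $(h+h')^2\le7h^2$, and the second term gives it.
\end{proof}

\subsection{The Embedding}

We use the following theorem of Gupta, Krauthgamer and Lee \cite{GKL03}. Suppose that every ball of a finite metric space is covered by $L\ge2$ balls of half the radius, and let $\Delta>0$. Then there is a random partition into cells of diameter at most $\Delta$ such that each ball of radius $\Delta/(C\log L)$ lies in a single cell with probability at least $1/2$. Here $C$ is absolute. By Lemma \ref{lem-doubling}, in $X$ this holds for balls of radius $4\Delta/K$, where $K\ge4$ is a power of two and $K\lesssim p$.

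\begin{proof}[Proof of Theorem \ref{thm-p}]
Say that an ordered pair $(x,y)$ has scale $s\in\mathbb Z$ if $2^{s-1}<d(x,y)\le2^s$. For each residue class of scales modulo $\log_2K$ we construct a random $O(p)$-Lipschitz map. It will separate each pair whose scale is in the class by $d(x,y)/\sqrt8$, with probability at least $1/2$. The theorem follows by taking the direct sum over all classes and all outcomes, weighted by the square roots of their probabilities.

\emph{Nested partitions.} Let $s_1>\dots>s_n$ be consecutive members of the class, including all those that occur in $X$. Put $\Delta_j=\sqrt K\,2^{s_j}$, so that $\Delta_{j+1}=\Delta_j/K$. Draw a random partition $\Part_j'$ as above for each $\Delta_j$.

Let $\Part_{n+1}$ consist of singletons. Given $\Part_{j+1}$, pick a point in each of its cells. Form $\Part_j$ by merging the cells whose chosen points lie in the same cell of $\Part_j'$. By induction, the cells of $\Part_j$ have diameter at most $\Delta_j+4\Delta_j/K\le2\Delta_j$. If the ball of radius $4\Delta_j/K$ about $x$ lies in one cell of $\Part_j'$, then the ball of radius $\Delta_j/K$ about $x$ lies in one cell of $\Part_j$. In the latter case we call $x$ \emph{padded at level $j$}. This has probability at least $1/2$.

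\emph{Choice of coordinates.} We give each cell a list of vectors, treating the levels in the order $j=1,\dots,n$. Cells at different levels are regarded as distinct. For $P\in\Part_j$, go through the pairs $(x,y)$ of scale $s_j$ with $x\in P$. Add $v=(y-x)/d(x,y)$ to the list of $P$ if $\sum_{v'}B(v,v')^2<1$, where $v'$ runs over the vectors already listed for $P$ and its ancestors.

By Lemma \ref{lem-welch}, the cells containing a given point have at most $3p$ listed vectors in total. Moreover, every pair $(x,y)$ of scale $s_j$, whether it was listed or not, satisfies
\begin{equation}\label{eq-detect}
\sum_vB(v,y-x)^2\ge d(x,y)^2.
\end{equation}
This sum runs over the lists of the cells of level at most $j$ that contain $x$.

\emph{The map.} For $v=(y_0-x_0)/d(x_0,y_0)$ in the list of $P\in\Part_j$, define
\begin{align*}
f_v(x)&=B(v,x-x_0),\\
h_P(x)&=\sqrt K\min\{\Delta_j,\,d(x,X\setminus P)\},
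\end{align*}
with $d(x,\emptyset)=\infty$. The function $h_P$ is $\sqrt K$-Lipschitz and vanishes outside $P$. For $x\in P$ we have
\[
\|v\|_x\le(4\Delta_j+2^{s_j})/2^{s_j-1}\le10\sqrt K.
\]
So by \eqref{eq-basic}, $f_v$ is $10\sqrt K$-Lipschitz on $P$. Let
\[
\Phi(x)=\big(W(f_v(x),h_P(x))\big)_{P,v}.
\]

At most $6p$ components of $\Phi(x)-\Phi(y)$ are nonzero. Each has norm $O(\sqrt K\,d(x,y))$. This follows from Lemma \ref{lem-W} if $x,y\in P$, and from $|W(a,h)|=h$ if only one of them lies in $P$. Hence $\Phi$ is $O(p)$-Lipschitz.

Finally, let $(x,y)$ have scale $s_j$, with $x$ padded at level $j$. Every cell $P$ occurring in \eqref{eq-detect} satisfies $h_P(x)\ge\Delta_j/\sqrt K\ge d(x,y)$. By Lemma \ref{lem-W} and \eqref{eq-detect},
\begin{align*}
|\Phi(x)-\Phi(y)|^2&\ge\tfrac18\sum_v\min\{B(v,y-x)^2,\,d(x,y)^2\}\\
&\ge\tfrac18d(x,y)^2.\qedhere
\end{align*}
\end{proof}

\section{MDS with two frequencies}
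\label{sect-two}

Theorems \ref{thm-q} and \ref{thm-p} count each frequency $\rho$ with weight $d_\rho^2$. A metric with a single frequency is Euclidean, and the Hamming metrics of \cite{BK18} are squares of Euclidean metrics. One might therefore expect few frequencies to force some structure, whatever their dimensions. This fails already for two.

\begin{theorem}\label{thm-two}
Let $X$ be a finite metric space and $\varepsilon>0$. There is a finite group $G$ with distinct nontrivial real irreducible characters $\chi_1,\chi_2$ such that
\[
d(e,g)^2=1-2\,\frac{\chi_1(g)}{\chi_1(e)}+\frac{\chi_2(g)}{\chi_2(e)}
\]
defines a bi-invariant metric, and $X$ embeds in $(G,d)$ with distortion at most $1+\varepsilon$ after rescaling. This metric has exactly one positive and one negative frequency.
\end{theorem}

We first build a model from two positive definite functions on an infinite group. We then approximate them by irreducible characters of wreath products, in the manner of Vershik and Kerov \cite{VK81}.

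\subsection{A Limiting Metric}

Let $H$ be the group of even subsets of $X$ under symmetric difference, written additively. Let $\ell_H$ be its Graev length: $\ell_H(h)$ is the least total length of a family of pairs $\{x,y\}$ with sum $h$. By the triangle inequality, $x\mapsto\{x_0\}\triangle\{x\}$ embeds $X$ isometrically in $H$. Rescale so that $\ell_H\le1$.

For $0<\delta\le1/16$ put $\kappa=\delta^{3/2}\le\delta/4$. Define $f_1(0)=f_2(0)=1$, and for $h\ne0$,
\[
f_1(h)=\ee^{-\delta},\qquad f_2(h)=\exp\big(-2\delta+\kappa\,\ell_H(h)^2\big).
\]
Expand $f_j=\sum_{\xi\in\widehat H}\pi_j(\xi)\,\xi$. For nontrivial $\xi$ we have $\pi_j(\xi)=j\delta/|H|+O(\delta^{3/2})$. So for small $\delta$, the $\pi_j$ are distinct probability vectors with positive entries.

For a finitely supported sequence $h=(h_1,h_2,\dots)$ in $H$, let
\[
F(h)=1-2\prod_if_1(h_i)+\prod_if_2(h_i).
\]
If only $h_1$ is nonzero, then $F(h)=(1+o(1))\,\kappa\,\ell_H(h_1)^2$ as $\delta\to0$. Fix $\delta$ so small that this copy of $H$ has distortion less than $1+\varepsilon$ for $\sqrt F$.

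\begin{lemma}\label{lem-strict}
If $h,h'\ne0$, then $0<F(h)\le1$ and
\[
\sqrt{F(h+h')}<\sqrt{F(h)}+\sqrt{F(h')}.
\]
\end{lemma}

\begin{proof}
Let $h$ have $n$ nonzero entries. Put $x=\ee^{-\delta n}$ and $t=(\kappa\sum_i\ell_H(h_i)^2)^{1/2}$, so that $t^2\le\delta n/4$. With $u(t)=(\ee^{t^2}-1)^{1/2}$,
\[
F(h)=1-2x+x^2\ee^{t^2}=(1-x)^2+x^2u(t)^2.
\]
Since $x\ee^{t^2}\le1$, we get $0<F(h)\le1$.

Use one prime for the quantities attached to $h'$ and two for those attached to $h+h'$. We may assume $n\ge n'$. Then $x''\ge xx'$ and $t''\le t+t'$. The function $y\mapsto1-2y+y^2\exp(t''^2)$ decreases on $[0,x'']$, so
\[
F(h+h')\le(1-xx')^2+\big(xx'u(t+t')\big)^2.
\]
We have $u(s)\ge s$, hence $du/ds=s\ee^{s^2}/u(s)\le\ee^{s^2}$. Also $(t+t')^2\le\delta n$. It follows that $u(t+t')\le u(t)+u(t')/x$, and so
\[
xx'u(t+t')\le xu(t)+x'u(t').
\]
Finally $1-xx'<(1-x)+(1-x')$. The triangle inequality in $\R^2$ completes the proof.
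\end{proof}

\subsection{Approximation by Irreducible Characters}

\begin{proof}[Proof of Theorem \ref{thm-two}]
Choose an irreducible character $\theta$ of $S_n$ with probability $\theta(1)^2/n!$. By column orthogonality, the mean of $(\theta(\sigma)/\theta(1))^2$ is the reciprocal of the size of the conjugacy class of $\sigma$. A diagonal argument therefore gives irreducible characters $\theta_n$ of $S_n$ with $\theta_n(\sigma)/\theta_n(1)\to0$ for every fixed permutation $\sigma\ne1$ of finite support.

Let $N\to\infty$ through even integers, and fix $j\in\{1,2\}$. Choose a character $(\xi_1,\dots,\xi_N)$ of $H^N$ in which each $\xi\in\widehat H$ occurs an even number $n_\xi$ of times, with $n_\xi/N\to\pi_j(\xi)$. Its stabilizer in $S_N$ is $\prod_\xi S_{n_\xi}$. Tensor it with the character $\bigotimes_\xi\theta_{n_\xi}$ of the stabilizer and induce to $H^N\rtimes S_N$. The resulting character $\chi_j$ is irreducible \cite[Section 8.2]{Ser77}. Its normalization is the real function
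\begin{equation}\label{eq-induced}
\phi_j(h,\sigma)=\mathbb E\Big[\theta^\circ(\omega^{-1}\sigma\omega)\prod_{i=1}^N\zeta_i(h_i)\Big].
\end{equation}
Here $\omega\in S_N$ is uniform, $\zeta_i=\xi_{\omega^{-1}(i)}$, and $\theta^\circ$ is the normalized character of the stabilizer, extended by zero. Any fixed number of the $\zeta_i$ are asymptotically independent with law $\pi_j$. Hence for fixed finitely supported $(h,\sigma)$,
\begin{equation}\label{eq-limit}
\phi_j(h,\sigma)\longrightarrow
\begin{cases}\prod_if_j(h_i)&\text{if }\sigma=1,\\0&\text{if }\sigma\ne1.\end{cases}
\end{equation}

Constant vectors in $H^N$ are central, and they act trivially because the $n_\xi$ are even. Let $G_N$ be the quotient by them. The \emph{size} of an element of $G_N$ is the least number of indices $i$ with $h_i\ne0$ or $\sigma(i)\ne i$, over its representatives $(h,\sigma)$.

We claim that $\phi_j(g_N)\to0$ if the size of $g_N=(h,\sigma)$ tends to infinity. Fix $s$. After passing to a subsequence, there are two cases.
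\begin{itemize}
\item The number of points moved by $\sigma$ tends to infinity. Then there are $s$ disjoint pairs $\{i,\sigma(i)\}$ of distinct indices. A term of \eqref{eq-induced} vanishes unless $\zeta_i=\zeta_{\sigma(i)}$ for each pair.
\item That number is bounded. Then there are $s$ disjoint pairs $\{i,i'\}$ of fixed points with $h_i\ne h_{i'}$, since otherwise the size would be bounded. Replacing $\omega$ by $(i\,i')\omega$ multiplies a term of \eqref{eq-induced} by the sign $(\zeta_i\zeta_{i'})(h_i+h_{i'})$. Averaging over these $s$ swaps cancels the term unless all $s$ signs are $+1$.
\end{itemize}
In both cases each of $s$ disjoint pairs of labels must avoid at least one value. So $\limsup|\phi_j(g_N)|\le(1-\min_\xi\pi_j(\xi)^2)^s$, and the claim follows.

Put $F_N=1-2\phi_1+\phi_2$. This is a symmetric class function that vanishes at the identity. Consider a sequence of nonidentity elements $g_N$. Along a subsequence, either the size tends to infinity, or $g_N$ is conjugate to a fixed $(h,\sigma)$. By the claim and \eqref{eq-limit}, $F_N(g_N)$ then tends to $1$, except in the second case with $\sigma=1$, where it tends to $F(h)$. All these limits lie in $(0,1]$. Thus $F_N$ is positive off the identity for large $N$.

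Suppose that $\sqrt{F_N}$ is not subadditive at a pair $g_N,g_N'$ for infinitely many $N$. Neither element is the identity. Pass to a subsequence as above. If $F_N(g_N)$ or $F_N(g_N')$ tends to $1$, this contradicts $\limsup F_N(g_Ng_N')\le1$. Otherwise both elements have bounded size and trivial permutation part. Along a further subsequence they are simultaneously conjugate to fixed $h,h'\ne0$, which contradicts Lemma \ref{lem-strict}.

So for large $N$, $\sqrt{F_N}$ defines a bi-invariant metric on $G_N$. By \eqref{eq-limit}, the characters $\chi_1,\chi_2$ are distinct and nontrivial, and $h\mapsto(h,0,\dots,0)$ embeds $H$ with distortion at most $1+\varepsilon$.
\end{proof}

\section{Examples}
\label{sect-examples}

\begin{example}
Hamming distance on $C_2^k$ has $p=k$ and $q=\binom k2$ \cite{BK18}. Its Euclidean distortion is $\sqrt k$ by Enflo's theorem \cite{Enf69}. So the bound in Theorem \ref{thm-q} cannot grow more slowly than $q^{1/4}$, and the bound in Theorem \ref{thm-p} cannot grow more slowly than $p^{1/2}$, even for abelian groups.
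\end{example}

\begin{example}
Discarding the negative eigenvalues does not give our bounds. On $C_2^2=\{0,1\}^2$ let $\ell(a,b)=\delta a+b$ with $\delta>0$. Then
\[
\ell(a,b)^2=(\delta^2+\delta)\,a+(1+\delta)\,b-\delta\,(a\oplus b),
\]
so the signature is $(2,1)$. Classical MDS drops the last term. It preserves the length of $(1,1)$ and stretches that of $(1,0)$ by $\sqrt{1+1/\delta}$. Its distortion is therefore unbounded as $\delta\to0$, while the signature stays fixed.
\end{example}

\section{Conclusion}
\label{sect-conclusion}

For a bi-invariant metric on a finite group, the Euclidean distortion is bounded by a polynomial in $\min\{p,q\}$. The signs in a character expansion, together with the degrees of the characters, thus certify that a good Euclidean embedding exists. The degrees cannot be omitted, since two frequencies already accommodate every finite metric space.

Two questions are left open. We have not determined the best exponents, which lie in $[1/4,5/2]$ for $q$ and in $[1/2,1]$ for $p$. Also, our proof of Theorem \ref{thm-q} relies on bi-invariance, and we do not know whether $q$ bounds the distortion of an arbitrary finite metric space.

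\end{document}
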